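# A Sharp Low-Degree Threshold for Noisy Subspace Clustering, Attained in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for efficient subspace clustering typically require the affinity between the subspaces to decrease as the data set grows. We determine how much of this requirement is inherent, in the low-degree model of computation. Consider $N$ random noisy points near a union of subspaces, with $n$ points per subspace and all dimensions polynomially related to $N$. Affinity and noise combine into one parameter $\alpha\in(0,1)$, which is the squared affinity when there is no noise. The threshold is
$$\frac{\log n}{\log N}=\min\Big\{\alpha,\frac12\Big\}.$$
Above it, a semidefinite program recovers every cluster exactly, for every arrangement of the subspaces. In particular, $n\ge N^{1/2+\varepsilon}$ suffices at any fixed $\alpha<1$. Below it, for random subspaces, every sum of arbitrary functions of $c\log N$ data points has vanishing correlation with the clustering. Above the threshold, estimators in this class attain correlation tending to one. Exact recovery is possible in time $N^{O(\log N)}$ on both sides, so the obstruction is not statistical.

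## I. Introduction

In subspace clustering one observes $N$ unlabeled points in $\mathbb R^m$, each close to one of $L$ unknown $d$-dimensional subspaces, and must group the points by subspace. The basic theoretical question is which combinations of subspace affinity, noise level, and number $n$ of points per subspace allow this to be done efficiently.

Sufficient conditions are known for sparse subspace clustering [2]–[5], for thresholding [6], and for greedy methods [1], [7]. Our starting point is the work of Tschannen and Bölcskei [1]. They prove that two matching pursuit algorithms make no false connections in noise when the affinity is $O(1/\log N)$. They point out that other algorithms have conditions of the same form, and they give numerical evidence that the shape of their condition is right. This leaves open whether the restriction belongs to these algorithms or to the problem.

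Several results reach beyond this range. For noiseless data on random subspaces, the squared affinity may be a small constant times $\log(n/d)/\log N$ [3] or $\log n/\log N$ [7]. Li and Gu [8] bound the error rate of a thresholded spectral method for two subspaces. Wang, Liu, So, and Balzano [9] obtain exact noiseless recovery at a constant affinity of at most $1/2$, but their initialization requires affinity $O(1/\sqrt{\log L})$. Algebraic methods [10] need nondegeneracy conditions, and the sum-of-squares method of [11] has time and sample complexity $m^{O(1)}f(L)$. To our knowledge, no earlier work locates a computational threshold for the model of [1].

*Contributions.* We prove three theorems.

1. A polynomial-time algorithm clusters all points correctly whenever $\log n/\log N>\min\{\alpha,1/2\}$. The subspaces are arbitrary and may far outnumber the ambient dimension.
2. Below this threshold, all low-degree estimators fail for random subspaces. This includes the noiseless case.
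3. Above it, a low-degree estimator succeeds, so the threshold for this class is exact.

The main difficulty in the first result is that the graph of large inner products has large eigenvalues of geometric origin. We show that they come from a matrix with uniformly small entries, which a semidefinite program tolerates. The second result faces two obstacles. The data need contain no independent noise in which to expand an estimator, and for $\alpha<1/2$ second moments are dominated by rare pairs of points. We use the other clusters as the noise, and we truncate inside the resulting triangular system.

Several ingredients come from earlier work. The graph is that of [8], [9], and the deterministic analysis of the program follows the planted partition literature, e.g., [15]. Hermite expansions of kernel matrices appear in [21], and path-counting estimators in [20]. Low-degree correlation, and its analysis through Jensen's inequality and a triangular system, are due to Schramm and Wein [12]; see also [18]. Our notion of degree comes from [16], [17], and conditioning in low-degree bounds from [19]. Thresholds with two branches are known for Gaussian mixtures with separated means [13], [14] and for block models with many communities [25]. Those results do not cover subspace clustering, where all clusters have mean zero.

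*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|Z\|_1=\sum_{i,j}|Z_{ij}|$, and $J$ for the all-ones matrix. The density of $\mathcal N(0,v)$ is $\varphi_v$. All statements are for sufficiently large $N$. The constants $c,C>0$ depend only on the fixed parameters $\alpha,\beta,\delta$ and may change from line to line. The symbol $\tilde O$ hides a power of $\log N$. A quantity is *negligible* if it is $O(N^{-B})$ for every fixed $B$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## II. Subspace clustering via thresholding and semidefinite programming

### A. The algorithm

The input consists of the points $y_1,\dots,y_N$, a scale $s>0$, and an exponent $\gamma>0$. Put $\tau=\sqrt{2\gamma\log N}$ and $p=\mathrm P[|\xi|\ge\tau]$, where $\xi\sim\mathcal N(0,1)$.

*Step 1:* For $i\ne j$, compute $t_{ij}=\langle y_i,y_j\rangle/s$ and $A_{ij}=\mathbf 1\{|t_{ij}|\ge\tau\}$. Set $A_{ii}=0$.

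*Step 2:* Find a feasible point, with value within $p/8$ of the optimum, of
$$\text{maximize }\ \langle A-\tfrac p2J,\,X\rangle\quad\text{subject to }\ X\succeq0,\ \ X_{ij}\ge0,\ \ X_{ii}=1. \tag{1}$$

*Step 3:* Place $i$ and $j$ in the same cluster if $X_{ij}>1/2$.

The program is bounded and strictly feasible, so Step 2 takes polynomial time. The number of subspaces is not needed.

### B. Parameter selection

We take $s^2$ to be the variance of the inner product of two points in the same cluster. Suppose that the variance for different clusters is at most $\alpha s^2$, and that every cluster has at least $n=N^\beta$ points, where $\beta>\min\{\alpha,1/2\}$. Choose
$$\gamma=\alpha\ \text{ if }\beta>\alpha,\qquad \gamma=\beta-\tfrac12\ \text{ otherwise}. \tag{2}$$
In both cases $0<\gamma<\beta$ and $1-\gamma/\alpha<2(\beta-\gamma)$. Put $q=N^{-\gamma/\alpha}$. Since $p=N^{-\gamma+o(1)}$, we obtain
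$$\max\Big\{\frac qp,\ \frac1{np},\ \frac{Nq}{(np)^2}\Big\}\le N^{-c}. \tag{3}$$
Edges have probability about $p$ within clusters and $\tilde O(q)$ between them. Condition (3) allows $Nq\gg np$, so almost all edges may be false connections.

## III. Main results

We use the data model of [1], [4], [6], with subspaces of equal dimension. Let $U_\ell\in\mathbb R^{m\times d}$ be an orthonormal basis of $\mathcal S_\ell$, $\ell\in[L]$. Point $i$ has label $\ell_i$, and
$$y_i=U_{\ell_i}a_i+z_i .$$
The $a_i$ are uniform on $\mathbb S^{d-1}$, the $z_i$ are $\mathcal N(0,(\sigma^2/m)I)$, and all are independent. The clusters are $\mathcal C_\ell=\{i:\ell_i=\ell\}$. The noise level $\sigma\ge0$ may depend on $N$. Throughout we assume, for an arbitrary fixed $\delta>0$, that
$$N^\delta\le d\le m\le N^{1/\delta}.$$

The affinity of two subspaces is $\mathrm{aff}(\mathcal S_k,\mathcal S_\ell)=\|U_k^TU_\ell\|_F/\sqrt d$. Cluster $\ell$ has covariance $\Sigma_\ell=U_\ell U_\ell^T/d+\sigma^2I/m$. Put
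$$\eta=(2\sigma^2+\sigma^4)\frac dm,\qquad s^2=\operatorname{tr}\Sigma_\ell^2=\frac{1+\eta}{d}.$$

**Definition 1.** The *effective affinity* of clusters $k$ and $\ell$ is
$$v_{k\ell}=\frac{\operatorname{tr}(\Sigma_k\Sigma_\ell)}{s^2}=\frac{\mathrm{aff}(\mathcal S_k,\mathcal S_\ell)^2+\eta}{1+\eta}.$$

**Theorem 1 (Exact recovery in polynomial time).** *Fix $\alpha,\beta\in(0,1)$ with $\beta>\min\{\alpha,1/2\}$. Let the subspaces and labels be arbitrary, subject to $v_{k\ell}\le\alpha$ for $k\ne\ell$ and $|\mathcal C_\ell|\ge N^\beta$ for all $\ell$. Then the algorithm of Section II, with $\gamma$ as in (2), returns exactly $\{\mathcal C_1,\dots,\mathcal C_L\}$ with probability at least $1-N^{-c}$.*

The clustering condition of [1] forces $\max_{k\neq\ell}v_{k\ell}=O(1/\log N)$, and it guarantees only the absence of false connections. Theorem 1 gives exact recovery. For clusters of equal size $n\ge L^{1+\varepsilon}$, it allows every fixed affinity below one together with every bounded $\eta$. The noise level may thus be any constant multiple of $(m/d)^{1/4}$.

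For the converse we use the *fully random model with parameters* $\alpha,\beta\in(0,1)$. The subspaces are independent and uniformly distributed, the labels are independent and uniform on $[L]$, and
$$\alpha_N:=\frac{d/m+\eta}{1+\eta}\to\alpha,\qquad n:=\frac NL=N^{\beta+o(1)}.$$
By concentration on the sphere and the Chernoff bound, w.o.p. all $v_{k\ell}$ with $k\ne \ell$ equal $\alpha+o(1)$ and all clusters have size $(1+o(1))n$. Theorem 1, with slightly perturbed parameters, therefore applies whenever $\beta>\min\{\alpha,1/2\}$.

**Definition 2.** A function has *sample degree* at most $D$ if it has the form
$$f=\sum_{T\subseteq[N],\ |T|\le D}f_T\big((y_i)_{i\in T}\big)$$
with arbitrary square-integrable $f_T$. With $\chi=\mathbf 1\{\ell_1=\ell_2\}$, let
$$\mathrm{Corr}_D=\sup_f\frac{\mathbb E[f\chi]}{\sqrt{\mathbb E[f^2]\,\mathbb E[\chi^2]}},$$
where $f$ ranges over the nonzero functions of sample degree at most $D$.

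This class contains all polynomials of degree $D$. It also contains weighted counts of $D$-vertex subgraphs for any similarity kernel, and counts of approximate linear dependencies among $D$ points. The least mean squared error for estimating $\chi$ within the class is $(1-\mathrm{Corr}_D^2)/L$. Ignoring the data gives $(1-o(1))/L$.

**Theorem 2 (Failure below the threshold).** *In the fully random model with $\beta<\min\{\alpha,1/2\}$, there is $c>0$ such that $\mathrm{Corr}_D\le N^{-c}$ for all $D\le c\log N$.*

**Theorem 3 (Success above the threshold).** *In the fully random model with $\beta>\min\{\alpha,1/2\}$, there is a constant $D$ such that $\mathrm{Corr}_D\to1$.*

The data determine the clusters on both sides of the threshold. This follows by enumerating small seed sets, as for planted clique.

**Proposition 1.** *Under the hypotheses of Theorem 1, but for any fixed $\alpha,\beta\in(0,1)$, the clusters can be recovered exactly in time $N^{O(\log N)}$ w.o.p.*

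The proofs are in Appendices A–D.

For random subspaces, the threshold can be written as a critical number of subspaces:
$$\frac{\log L}{\log n}=\max\Big\{1,\ \frac{m/d-1}{(1+\sigma^2)^2}\Big\}.$$
For example, take $\sigma=0$, $m=3d$, and $n=10d$. Then $d^{2-\varepsilon}$ subspaces can be clustered in polynomial time, whereas low-degree estimators fail for $d^{2+\varepsilon}$ subspaces.

The results answer the question raised in Section I. With polynomially more points per subspace than subspaces, the affinity need not be small. With polynomially fewer, low-degree estimators need $\alpha\le\log n/\log N$, and the constant one in this condition is exact. The change of behavior at $\alpha=1/2$ reflects the fact that $\int\varphi_1^2/\varphi_\alpha$ is finite only for $\alpha>1/2$.

Theorem 2 is unconditional, but it concerns a class of estimators. It does not prove that every polynomial-time algorithm fails, and low-degree predictions have known exceptions; see [22] and the discussion in [14]. We do not treat equality at the threshold, unequal dimensions, or $\alpha\to1$.

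## Appendix A. Proof of Theorem 1

Write $n=N^\beta$. Let $X^\star_{ij}=\mathbf 1\{\ell_i=\ell_j\}$, and let $V$ be the diagonal matrix with $V_{ii}=|\mathcal C_{\ell_i}|$.

*Reduction to Gaussian points.* Take independent $r_i\geq0$ with $dr_i^2\sim\chi^2_d$. Then $\tilde y_i=r_iU_{\ell_i}a_i+z_i$ has law $\mathcal N(0,\Sigma_{\ell_i})$. Put $\tilde t_{ij}=\langle\tilde y_i,\tilde y_j\rangle/s$. W.o.p., for all $i\ne j$,
$$r_i-1=\tilde O(d^{-1/2}),\quad \langle U_{\ell_i}a_i,U_{\ell_j}a_j\rangle=\tilde O(d^{-1/2}),\quad \langle U_{\ell_i}a_i,z_j\rangle=\tilde O(\sigma m^{-1/2}).$$
Since $s\ge\max\{d^{-1/2},\sigma m^{-1/2}\}$, it follows that w.o.p.
$$|t_{ij}-\tilde t_{ij}|\le d^{-1/4}\quad\text{for all }i\ne j. \tag{4}$$
Set $\tau_{\ell\ell}=\tau+d^{-1/4}$, and $\tau_{k\ell}=\tau-d^{-1/4}$ for $k\ne\ell$. Define $\tilde A_{ij}=\mathbf 1\{|\tilde t_{ij}|\ge\tau_{\ell_i\ell_j}\}$ for $i\neq j$, and $\tilde A_{ii}=0$. On (4), we have $A\ge\tilde A$ entrywise within clusters and $A\le\tilde A$ between clusters.

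*Three sufficient conditions.* Let $\varepsilon=1/20$. We show below that, with probability at least $1-N^{-c}$, there is a symmetric matrix $E$ such that

- (i) $|\tilde A_{ij}/p-E_{ij}-X^\star_{ij}|\le\varepsilon$ for all $i\ne j$;
- (ii) $|\sum_{j\in\mathcal C_k}E_{ij}|\le\varepsilon|\mathcal C_k|$ for all $i$ and $k$;
- (iii) $\|V^{-1/2}EV^{-1/2}\|\le\varepsilon$.

Assume these conditions and (4). Let $X$ be feasible for (1) and put $Z=X-X^\star$. Then $Z$ has zero diagonal, is nonpositive within clusters, and is nonnegative between them. Hence $\langle A-\tilde A,Z\rangle\le0$ and $\langle X^\star-J/2,Z\rangle=-\|Z\|_1/2$. By (i),
$$\langle A/p-J/2,Z\rangle\le-(\tfrac12-\varepsilon)\|Z\|_1+\langle E,Z\rangle .$$
Let $P=I-V^{-1}X^\star$. This is the projection onto the orthogonal complement of the cluster indicators, and it commutes with $V$. By (ii), the entries of $E-PEP$ are at most $3\varepsilon$ in absolute value. Using $PX^\star=0$, $PXP\succeq0$, and (iii), we get
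$$\langle PEP,Z\rangle=\langle E,PXP\rangle\le\varepsilon\langle V-X^\star,X\rangle=\varepsilon\langle X^\star,X^\star-X\rangle\le\varepsilon\|Z\|_1 .$$
Thus $\langle E,Z\rangle\le4\varepsilon\|Z\|_1$, and
$$\langle A-\tfrac p2J,Z\rangle\le-\tfrac p4\|Z\|_1.$$
The output of Step 2 therefore has $\|Z\|_1\le1/2$. Since $Z$ is symmetric, every $|Z_{ij}|\le1/4$, and Step 3 is exact.

It remains to construct $E$. We first record a concentration estimate. The largest eigenvalue of $\Sigma_\ell$ has multiplicity at least $d$, so $\|\Sigma_\ell\|^2\le s^2/d$. If $y\sim\mathcal N(0,\Sigma_k)$, the covariance of $\Sigma_\ell^{1/2}y/s$ therefore has trace $v_{k\ell}\le1$ and norm at most $1/d$. For an independent $y''\sim\mathcal N(0,\Sigma_{k'})$, Gaussian concentration gives, w.o.p.,
$$y^T\Sigma_\ell y/s^2=v_{k\ell}+\tilde O(d^{-1/2}),\qquad y^T\Sigma_\ell y''/s^2=\tilde O(d^{-1/2}). \tag{5}$$

For a kernel $R(y,y')$ in two independent random variables, $\|R\|_{\rm op}$ denotes the norm of the integral operator between their $L^2$ spaces. It is at most $(\mathbb ER^2)^{1/2}$.

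**Lemma 1.** *Let $y\sim\mathcal N(0,\Sigma_k)$ and $y'\sim\mathcal N(0,\Sigma_\ell)$ be independent, and let $F_{k\ell}(y,y')=\mathbf 1\{|\langle y,y'\rangle|\ge s\tau_{k\ell}\}$.*

*(a) W.o.p., $\mathbb E[F_{k\ell}\mid y]$ is $(1+o(1))p$ if $k=\ell$, and $\tilde O(q)$ otherwise.*

*(b) $\|F_{\ell\ell}-p\|_{\rm op}\le pN^{-c}$.*

*(c) For $k\neq\ell$ there is a kernel $M_{k\ell}$ with $\sup|M_{k\ell}|=\tilde O(q)$ and $\|F_{k\ell}-M_{k\ell}\|_{\rm op}\le1/N$.*

*Proof.* Write $y'=\Sigma_\ell^{1/2}g$ with $g$ standard Gaussian, and put $w=\Sigma_\ell^{1/2}y/s$. In the orthonormal Hermite polynomials $H_j$,
$$F_{k\ell}=\sum_{j\ge0}b_j(w)H_j\Big(\frac{\langle w,g\rangle}{\|w\|}\Big),\qquad b_j(w)=\mathbb E_\xi\big[\mathbf 1\{\|w\||\xi|\ge\tau_{k\ell}\}H_j(\xi)\big],$$
and $\sum_jb_j^2\le1$. By (5) and Gaussian tail estimates, the following hold w.o.p. for each fixed $j$. If $k\ne\ell$, then $b_j=\tilde O(q)$. If $k=\ell$, then $b_j=\tilde O(p)$ and $b_0=(1+\tilde O(d^{-1/4}))p$. This proves (a).

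Let $F^{\ge h}$ be the sum of the terms with $j\ge h$. Let $w'$ be an independent copy of $w$, and let $\rho$ be the cosine of the angle between them. The composition of $F^{\ge h}$ with its adjoint has kernel
$$B_h(w,w')=\sum_{j\ge h}b_j(w)b_j(w')\rho^j.$$
Consequently,
$$\|F^{\ge h}\|_{\rm op}^2\le(\mathbb EB_h^2)^{1/2},\qquad |B_h|\le|\rho|^h. \tag{6}$$
Fix a constant $h$ with $d^{-h/5}\le N^{-4}$. If $v_{k\ell}\ge d^{-1/4}$, then (5) gives $|\rho|\le d^{-1/5}$ w.o.p.

For $k=\ell$, we obtain $|B_1|\le\tilde O(p^2)d^{-1/5}+N^{-4}$ w.o.p. By (6), $\|F^{\ge1}\|_{\rm op}\le pN^{-c}$. The $L^2$ norm of $b_0-p$ obeys a bound of the same form, which proves (b).

Now let $k\neq\ell$. If $v_{k\ell}<d^{-1/4}$, then $\mathbb EF_{k\ell}^2$ is negligible by (5), and we take $M_{k\ell}=0$. Otherwise (6) gives $\|F^{\ge h}\|_{\rm op}\le2N^{-2}$. The remainder $F_{k\ell}-F^{\ge h}$ has bounded fourth moment, and w.o.p. its absolute value is at most $q\log^CN$. Let $M_{k\ell}$ equal this remainder where the bound holds, and zero elsewhere. The truncation has negligible $L^2$ norm, which proves (c). ∎

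The next lemma transfers operator bounds to sampled matrices.

**Lemma 2.** *Let $Y_1,\dots,Y_N$ be independent. Let $H$ be symmetric with zero diagonal, where $H_{ij}=H_{ij}(Y_i,Y_j)$ is a bounded kernel of operator norm at most $\omega_{ij}$. Then*
$$\mathbb E\|H\|^2\le C\|(\omega_{ij})\|^2+C\log N\cdot\mathbb E\max_i\sum_j\big(H_{ij}^2+\mathbb E[H_{ij}^2\mid Y_i]\big).$$

*Proof.* Rudelson's lemma [23] states that, for at most $N$ fixed vectors $u_i$ in a Hilbert space and independent uniform signs $\epsilon_i$,
$$\mathbb E\Big\|\sum\epsilon_i\,u_i\otimes u_i\Big\|\le C\sqrt{\log N}\,\max_i\|u_i\|\,\Big\|\sum u_i\otimes u_i\Big\|^{1/2}.$$
For independent bounded random vectors, symmetrization and the Cauchy–Schwarz inequality then give
$$\mathbb E\Big\|\sum u_i\otimes u_i\Big\|\le2\Big\|\sum\mathbb E[u_i\otimes u_i]\Big\|+C\log N\cdot\mathbb E\max_i\|u_i\|^2. \tag{7}$$

The matrix $H$ is four times the average, over all $T\subseteq[N]$, of its $T\times T^c$ block padded with zeros. It suffices to bound one such block. Given $(Y_j)_{j\notin T}$, its rows are independent, so (7) applies to them.

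The resulting matrix $\sum\mathbb E[u_i\otimes u_i]$ is the Gram matrix of the vectors
$$\phi_j=\big(H_{ij}(\cdot,Y_j)\big)_{i\in T}\in\bigoplus_{i\in T}L^2(Y_i),\qquad j\notin T.$$
Its norm is $\|\sum\phi_j\otimes\phi_j\|$. The $\phi_j$ are independent, so we apply (7) again. Here $\|\phi_j\|^2=\sum_{i\in T}\mathbb E[H_{ij}^2\mid Y_j]$. Moreover $\sum\mathbb E[\phi_j\otimes\phi_j]=\mathcal H\mathcal H^*$, where $\mathcal H$ is the block operator with blocks $H_{ij}$. Since $\|\mathcal H\|\le\|(\omega_{ij})\|$, the claim follows. ∎

*Verification of (i)–(iii).* Put $M_{\ell\ell}=p$. Take $M_{k\ell}$ from Lemma 1 for $k<\ell$, and let $M_{\ell k}$ be its transpose. Define $E_{ii}=0$ and
$$E_{ij}=\big(\tilde A_{ij}-M_{\ell_i\ell_j}(\tilde y_i,\tilde y_j)\big)/p .$$
Condition (i) follows from (3).

Given $\tilde y_i$, the entries of row $i$ of $\tilde A$ are independent. By Lemma 1(a) and the Chernoff bound, w.o.p. every vertex $i$ has

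- $(1+o(1))pV_{ii}$ neighbors in its own cluster,
- $\tilde O(q|\mathcal C_k|+1)$ neighbors in each other cluster $\mathcal C_k$, and
- $\tilde O(qN+1)$ neighbors in all other clusters together.

The first two bounds and (3) give (ii).

For (iii), apply Lemma 2 to $H=V^{-1/2}EV^{-1/2}$. By Lemma 1 we may take $\omega_{ij}=N^{-c}/V_{ii}$ within clusters and $\omega_{ij}=1/(Nnp)$ between them. Thus $\|(\omega_{ij})\|\le N^{-c}+1/(np)$. The inequality $(\tilde A_{ij}-M)^2\le2\tilde A_{ij}+2M^2$, the degree bounds, and Lemma 1(a) show that w.o.p.
$$\max_i\sum_j\big(H_{ij}^2+\mathbb E[H_{ij}^2\mid\tilde y_i]\big)\le\frac{C}{np}+\frac{\tilde O(Nq+1)}{(np)^2}\le N^{-c}.$$
The left side is always polynomially bounded. Hence $\mathbb E\|H\|^2\le N^{-c}$, and Markov's inequality gives (iii). This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We single out a few clusters and expand the estimator in their points, averaging over all other clusters. We bound the coefficients of this expansion by the norm of the estimator, and then bound the correlation by the coefficients.

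Write a point of cluster $\ell$ as $y=\varrho u+\varrho'u'$, where $u$ and $u'$ are independent uniform unit vectors in $\mathcal S_\ell$ and $\mathcal S_\ell^\perp$. If $\sigma=0$, all terms involving $u'$ are omitted. The radii $(\varrho,\varrho')$ are independent of $(\mathcal S_\ell,u,u')$. We let the estimator see
$$Y=(\hat y,\varrho,\varrho'),\qquad \hat y=y/\|y\|,$$
which can only increase $\mathrm{Corr}_D$. Let $\nu$ be the marginal law of $Y$. Under $\nu$, the direction $\hat y$ is uniform and independent of the radii.

Call $Y$ *typical* if $\varrho^2$ and $\varrho'^2$ are within a factor $1\pm d^{-1/4}$ of their means, which are $1+\sigma^2d/m$ and $\sigma^2(1-d/m)$. Let $\Omega$ be the set of typical values. Since $d/m\le\alpha_N$, we have $m-d\ge cd$, and so $Y\in\Omega$ w.o.p.

Put $K=D+2$ and call the clusters $1,\dots,K$ *marked*. Each marked cluster will have one distinguished point, its *root*. Its other points are its *companions*. The labels of the non-root points remain independent and uniform, except that one of them may be forced to equal $1$. The following lemma is proved at the end of this appendix.

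**Lemma 3.** *There are constants $\varepsilon,c>0$ and a number $W\ge1$ such that, for $D\le c\log N$,*
$$\lambda:=(K^3WN/L^2)^{1/2}\le N^{-\varepsilon}.$$
*Moreover, there is an event $\mathcal G$, determined by the subspaces, index sets, and points of the marked clusters, with the following properties for all typical values of the roots.*

*(a) $\mathrm P[\mathcal G^c\mid\text{roots}]\le N^{-\varepsilon}$.*

*(b) For any set $R$ of $r\le D+1$ non-root indices with prescribed marked labels, and any function $h\ge0$,*
$$\mathbb E[h(Y_R)\mathbf 1_{\mathcal G}\mid\text{roots, labels of }R]\le W^{r/2}\Big(\int_{\Omega^r}h^2\,d\nu^r\Big)^{1/2}.$$

Let $f$ have sample degree at most $D$ and $\mathbb Ef^2=1$. By approximation in $L^2$, we may assume that every summand $f_T$ is bounded.

*Step 1: The expansion.* For $A\subseteq\{3,\dots,N\}$, put $A^+=A\cup\{1,2\}$. Let $F_A(Y_{A^+})$ be the expectation of $f$ when the points in $A^+$ are held fixed and all other points are drawn from the model with labels uniform on $\{K+1,\dots,L\}$. This expectation includes the unmarked subspaces, so $F_A$ is a deterministic function. Define
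$$G_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}F_B,\qquad\text{so that}\qquad F_A=\sum_{B\subseteq A}G_B. \tag{8}$$
If $|A|>D$, then every $f_T$ omits an index of $A$, and $G_A=0$. Let $\|G_A\|$ be the $L^2$ norm of $G_A$ for the product of copies of $\nu$ restricted to $\Omega$. Put
$$g^2=\sum_A\|G_A\|^2<\infty.$$

*Step 2: Resampling.* Given all the subspaces, the $Y_i$ are i.i.d. Let $Y_i'$ be conditionally independent copies, with their own labels. Let $\Delta_if$ be $f$ minus its value with $Y_i$ replaced by $Y_i'$, and put $\Delta_A=\prod_{i\in A}\Delta_i$.

Given the subspaces, $f$ has an orthogonal Hoeffding decomposition $\sum_{|T|\le D}f^T$. Under this conditional law, $\mathbb E(\Delta_Af)^2=2^{|A|}\sum_{T\supseteq A}\mathbb E(f^T)^2$. Summing over $A$ and averaging over the subspaces gives
$$\sum_A\mathbb E(\Delta_Af)^2\le3^D. \tag{9}$$

*Step 3: Bounding $g$.* Fix $A$ with $|A|\le D$. Let $\mathbb E_A$ denote expectation conditional on two events: the points of $A^+$ have labels $1,\dots,|A|+2$ in order, and the $Y_i'$, $i\in A$, have unmarked labels. By exchangeability of the subspaces, all assignments of distinct labels to $A^+$ give the same law of $\Delta_Af$. Therefore
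$$\mathbb E_A(\Delta_Af)^2\le(1-K^2/L)^{-2}\,\mathbb E(\Delta_Af)^2\le2\,\mathbb E(\Delta_Af)^2. \tag{10}$$

Under $\mathbb E_A$, the points of $A^+$ are independent with law $\nu$. We take them as roots. To each remaining marked cluster we add an auxiliary typical point as its root. These auxiliary points are not arguments of $f$.

Let $\mathcal I$ be the set of indices outside $A^+$ with marked labels. Let $\mathcal F$ be generated by the marked subspaces, the roots, the set $\mathcal I$, and the labels and points indexed by $\mathcal I$. Given $\mathcal F$, all other arguments of $\Delta_Af$ have the law used in Step 1. By (8),
$$\mathbb E_A[\Delta_Af\mid\mathcal F]=\sum_{B\subseteq A}(-1)^{|A\setminus B|}F_{B\cup\mathcal I}=\sum_{R\subseteq\mathcal I}G_{A\cup R}.$$

Multiply this identity by $\mathbf 1_{\mathcal G}$, and take the expectation given a typical value $\mathbf y$ of $Y_{A^+}$. By Lemma 3(a), the term $R=\emptyset$ equals $G_A(\mathbf y)$ times a number that is at least $1/2$. A fixed set $R$ lies in $\mathcal I$ with probability $(K/L)^{|R|}$. Lemma 3(b) thus gives
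$$\tfrac12|G_A(\mathbf y)|\le\mathbb E_A\big[|\Delta_Af|\ \big|\ \mathbf y\big]+\sum_{R\ne\emptyset}\Big(\frac{K\sqrt W}L\Big)^{|R|}\|G_{A\cup R}(\mathbf y,\cdot)\|,$$
where $R$ ranges over sets disjoint from $A^+$. Taking $L^2$ norms in $\mathbf y$ and using (10), we find
$$\tfrac12\|G_A\|\le\big(2\,\mathbb E(\Delta_Af)^2\big)^{1/2}+\sum_{r\ge1}\Big(\frac{K\sqrt W}L\Big)^r\sum_{|R|=r}\|G_{A\cup R}\|. \tag{11}$$

There are at most $N^r$ choices of $R$. A set of size at most $D$ can be written as $A\cup R$ with $|R|=r$ in at most $K^r$ ways. By the Cauchy–Schwarz inequality,
$$\sum_A\Big(\sum_{|R|=r}\|G_{A\cup R}\|\Big)^2\le(NK)^rg^2 .$$
Taking the $\ell_2$ norm of (11) over $A$ and using (9) yields
$$\tfrac12g\le\sqrt2\cdot3^{D/2}+g\sum_{r\ge1}\lambda^r.$$
The last sum is at most $1/4$, so
$$g\le6\cdot3^{D/2}. \tag{12}$$

*Step 4: Bounding the correlation.* Let $\mathbb E_*$ denote expectation given $\ell_1=\ell_2=1$. By symmetry, the correlation of $f$ with $\chi$ is $\mathbb E_*[f]/\sqrt L$. Take $Y_1$ as the root of cluster 1 and $Y_2$ as its forced companion, and give the other marked clusters auxiliary roots. Put $\mathcal G'=\mathcal G\cap\{Y_1\in\Omega\}$.

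Let $\mathcal I$ be the set of indices $i\ge3$ with marked labels. As in Step 3, the expectation of $f$ given the marked clusters is $F_{\mathcal I}=\sum_{R\subseteq\mathcal I}G_R$. Applying Lemma 3(b) to $R\cup\{2\}$ gives
$$|\mathbb E_*[f\mathbf 1_{\mathcal G'}]|\le\sum_{r=0}^D\Big(\frac KL\Big)^rW^{(r+1)/2}\sum_{|R|=r}\|G_R\|\le\sqrt W\,g\sum_{r\ge0}\lambda^r\le2\sqrt W\,g .$$
On the complement, $\mathbb E_*f^2\le L\,\mathbb Ef^2=L$ and Lemma 3(a) give
$$|\mathbb E_*[f\mathbf 1_{\mathcal G'^c}]|\le(2LN^{-\varepsilon})^{1/2}.$$
Since $W/L\le\lambda^2$, it follows from (12) that
$$\mathrm{Corr}_D\le12\cdot3^{D/2}N^{-\varepsilon}+\sqrt2\,N^{-\varepsilon/2}.$$
For sufficiently small $c$, this is at most $N^{-c}$ when $D\le c\log N$. Theorem 2 follows. ∎

We now prove Lemma 3, beginning with the joint law of a few directions. Put
$$\theta_{ij}=\sqrt{\alpha_Nm}\,\langle\hat y_i,\hat y_j\rangle,\qquad\theta=(\theta_{ij})_{i<j},$$
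and let $\mathcal Q$ be the cube $\{\max|\theta_{ij}|\le2\log N\}$. Call two points of the same cluster a *regular pair* if $\xi_{ij}=\sqrt d\langle u_i,u_j\rangle$ and $\xi_{ij}'=\sqrt{m-d}\langle u_i',u_j'\rangle$ are both at most $\log N$ in absolute value. All pairs are regular w.o.p.

**Lemma 4.** *The following hold uniformly for $k\le\log N$ points.*

*(a) For independent uniform directions, $\theta\in\mathcal Q$ w.o.p., and on $\mathcal Q$ the density of $\theta$ is $(1+o(1))\prod_{i<j}\varphi_{\alpha_N}(\theta_{ij})$.*

*(b) Let the points belong to one cluster and have given typical radii. Restrict their law to the event that all pairs are regular. With respect to independent uniform directions, their directions then have density at most $(1+o(1))\Lambda$, where*
$$\Lambda=\mathbf 1_{\mathcal Q}(\theta)\prod_{i<j}\frac{\varphi_1(\theta_{ij})}{\varphi_{\alpha_N}(\theta_{ij})}.$$
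*Moreover, the probability that $\theta$ lies in any given set is $1+o(1)$ times its standard Gaussian measure, up to a negligible additive error.*

*Proof.* The Gram matrix of $k$ independent uniform unit vectors in $\mathbb R^h$ has density proportional to $\det^{(h-k-1)/2}$ [24, Thm. 5.1.3]. Write this matrix as $I+\Xi/\sqrt h$, and suppose that $h\ge cN^\delta$. On a cube $\max|\Xi_{ij}|\le C\log N$, Taylor expansion gives
$$\frac{h-k-1}2\log\det\Big(I+\frac\Xi{\sqrt h}\Big)=-\frac12\sum_{i<j}\Xi_{ij}^2+\tilde O(h^{-1/2}).$$
The cube has overwhelming probability under both this law and the standard Gaussian law. The two densities therefore agree on it up to a factor $1+o(1)$. Taking $h=m$ proves (a).

For (b), apply this fact with $h=d$ and $h=m-d$ to the independent arrays $\xi$ and $\xi'$. We have $\theta_{ij}=b_{ij}\xi_{ij}+b_{ij}'\xi_{ij}'$, where the coefficients depend only on the radii. By typicality,
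$$b_{ij}^2+b_{ij}'^2=\big(1+O(d^{-1/4})\big)\frac{\alpha_Nm}{(1+\sigma^2)^2}\Big(\frac{(1+\sigma^2d/m)^2}d+\frac{\sigma^4(m-d)}{m^2}\Big)=1+O(d^{-1/4}).$$
Regularity implies $\theta\in\mathcal Q$. On $\mathcal Q$, replacing these variances by one changes the Gaussian density by a factor $1+o(1)$. This proves the last assertion, and it bounds the restricted density of $\theta$ by $(1+o(1))\mathbf 1_{\mathcal Q}\prod\varphi_1(\theta_{ij})$.

Finally, the restricted law of the directions and the uniform product law are both orthogonally invariant. Their density ratio is therefore the ratio of the densities of $\theta$, and (a) completes the proof. ∎

*Proof of Lemma 3.* Let $\kappa=1/\alpha_N$. Choose $\varepsilon>0$ with $b:=\beta+5\varepsilon\le1$, and put
$$W=8N^{(\kappa-2+\varepsilon)_+b+\varepsilon}.$$
Then
$$\lambda^2\le N^{\beta\max\{2,1/\alpha\}-1+O(\varepsilon)+o(1)}.$$
The hypothesis $\beta<\min\{\alpha,1/2\}$ therefore gives $\lambda\le N^{-\varepsilon}$ if $\varepsilon$ is small enough.

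For a root and $r\ge1$ of its companions, let $Q=\frac12\sum\theta_{ij}^2$, summed over all pairs of these $r+1$ points. Let $\mathcal G$ be the event that, in every marked cluster,

- all companions are typical,
- all pairs are regular, and
- $Q\le rb\log N$ for every set of $r$ companions with $1\le r\le D+1$.

For standard Gaussian $\theta$ and $r\le D+1$,
$$\mathbb Ee^{(1-\varepsilon)Q}=\varepsilon^{-r(r+1)/4}\le N^{\varepsilon r}, \tag{13}$$
provided that $D\le c\log N$ with $c$ small. By orthogonal invariance, conditioning on the direction of a root affects neither the law of $(\xi,\xi',\theta)$ nor the density bound of Lemma 4(b).

By Lemma 4(b) and (13), a given set of $r$ companions is typical, is regular together with its root, and violates the bound on $Q$ with probability at most
$$2N^{\varepsilon r-(1-\varepsilon)br}\le2N^{-(\beta+3\varepsilon)r}.$$
The expected number of $r$-sets of companions in a cluster is at most $(n+1)^r\le N^{(\beta+\varepsilon)r}$. Summing over $r$ and the $K$ marked clusters proves (a).

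For (b), consider the members of $R$ in one cluster, and suppose there are $r\ge1$ of them. Keep only those requirements of $\mathcal G$ that concern these points and their root. The resulting law is supported on $\Omega^r$, with density at most $2\Lambda\mathbf 1\{Q\le rb\log N\}$. Since $\Lambda\le e^{(\kappa-1)Q}$, Lemma 4(a) and (13) bound the squared $L^2(\nu^r)$ norm of this density by
$$8\,\mathbb E\big[e^{(\kappa-1)Q}\mathbf 1\{Q\le rb\log N\}\big]\le8N^{(\kappa-2+\varepsilon)_+br}N^{\varepsilon r}\le W^r,$$
where the expectation is over standard Gaussian $\theta$. Different marked clusters are independent given the roots and the labels of $R$, so these bounds multiply. The Cauchy–Schwarz inequality gives (b). ∎

## Appendix C. Proof of Theorem 3

Take $\gamma$ from (2), with $\tau$ and $p$ as before, and let $q=N^{-\gamma/\alpha_N}$ and $n=N/L$. The inequalities behind (3) are strict, so (3) still holds. We keep the notation $\theta_{ij}$ of Appendix B.

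*The estimator.* Let $P_j$ be the orthonormal polynomials for the law of $\theta_{12}$ under independent uniform directions. These are rescaled Gegenbauer polynomials. For fixed $j$ their coefficients are bounded, because the moments of this law converge to those of $\mathcal N(0,\alpha)$. For a constant $h$ chosen below, let
$$\Psi(\theta)=\mathbf 1\{|\theta|\ge\tau\}-\sum_{j<h}b_jP_j(\theta),$$
where the $b_j$ are the expansion coefficients of the indicator. By Lemma 4(a), $b_j=\tilde O(q)$ for $j<h$. Hence $\Psi$, $|\Psi|$, and $\Psi^2$ all have mean $(1+o(1))p$ under $\mathcal N(0,1)$, while $\Psi^2$ has mean $\tilde O(q)$ under $\mathcal N(0,\alpha_N)$. Also, $|\Psi(\theta_{ij})|$ is at most $2$ w.o.p. and is always polynomially bounded.

By the Funk–Hecke formula, the kernel $P_j$ acts only on spherical harmonics of degree $j$. Its norm is the inverse square root of the dimension of that space. Thus, for uniform directions,
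$$\|\Psi\|_{\rm op}=O(m^{-h/2}). \tag{14}$$

Put $\zeta=\max\{1/(np),\,Nq/(np)^2\}\le N^{-c}$, and fix a constant $r\ge1$ with $\zeta^r\le N^{-2}$. Let
$$f=\sum\ \prod_{a=0}^r\Psi(\theta_{i_ai_{a+1}}),\qquad\mu=n^rp^{r+1}\ge1,$$
where the sum is over all paths $1=i_0,i_1,\dots,i_r,i_{r+1}=2$ with distinct vertices. Then $f$ has sample degree at most $r+2$.

*Edges used once between clusters.* Consider the product along one path or along two paths, and condition on the labels. Suppose that an edge $\{i,j\}$ with $\ell_i\ne\ell_j$ occurs exactly once. We claim that the expectation of the product is $O(N^{-2r-2})$ if $h$ is large enough.

Discard the events that a point is atypical, that a pair is irregular, or that some $|\theta|$ within a cluster exceeds $C_1\sqrt{\log N}$. For large $C_1$, this changes the expectation by $O(N^{-2r-2})$. By Lemma 4(b), the remaining law of the directions has a density that factors over the clusters and is at most $N^{C_2}$. Neither $C_1$ nor $C_2$ depends on $h$.

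With all other directions fixed, the integrand has the form $\Psi(\theta_{ij})\phi_1(\hat y_i)\phi_2(\hat y_j)$. By (14) and the Cauchy–Schwarz inequality, the full integral is $O(m^{-h/2}N^{C_2})$. A large constant $h$ proves the claim. All terms of this kind together contribute $O(N^{-2})$ to the moments below.

*First moment.* Only paths contained in a single cluster remain. Lemma 4(b) gives
$$\mathbb E[f\chi]=(1+o(1))N^rL^{-r-1}p^{r+1}=(1+o(1))\mu/L .$$

*Second moment.* Condition on the labels of a bounded number of points. By Lemma 4, up to negligible mass, the law of $\theta$ is at most $1+o(1)$ times a product of centered Gaussian laws. Their variances are $1$ within clusters and $\alpha_N$ between clusters.

Consider two paths that share $e$ edges and $v$ internal vertices. There are $O(N^{2r-v})$ such pairs. Their union is connected, with $2r+2-v$ vertices and $2r+2-e$ edges. Fix a partition of these vertices by label in which $k$ edges join different clusters. By the claim we may assume that all these edges are shared, so $k\le e$.

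The partition has at most $k+1$ blocks, and hence probability at most $L^{k+1-(2r+2-v)}$. The contribution of such terms is at most
$$\tilde O(1)\,N^{2r-v}L^{k-1-2r+v}p^{2r+2-e-k}q^k\le\tilde O(1)\,\frac{\mu^2}L\,n^{e-v}\zeta^e. \tag{15}$$

If the paths coincide, then $e=r+1$ and $v=r$, so (15) is $o(\mu^2/L)$ by the choice of $r$. If they differ, then $e\le v$. To see this, pick an unshared edge of the first path, and map each shared edge to its endpoint nearer to that edge. This is an injection into the shared internal vertices. Hence (15) is $o(\mu^2/L)$ whenever $v\ge1$.

For $v=0$ we have $e=k=0$. There are at most $N^{2r}$ such pairs, and they contribute at most $(1+o(1))\mu^2/L$. Therefore $\mathbb Ef^2\le(1+o(1))\mu^2/L$. Since $\mathbb E\chi^2=1/L$, the correlation of $f$ with $\chi$ tends to one. ∎

## Appendix D. Proof of Proposition 1

Let $\varepsilon=(1-\alpha)^2/16$ and $k=\lceil C\log N\rceil$. For disjoint sets $T,T'$, let $S(T,T')$ be the average of $t_{ij}^2$ over $T\times T'$. Let $\bar v(T,T')$ be the corresponding average of $v_{\ell_i\ell_j}$. We claim that w.o.p.
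$$|S(T,T')-\bar v(T,T')|\le\varepsilon\quad\text{for all disjoint }T,T'\text{ of size }k. \tag{16}$$

W.o.p. all $|t_{ij}|\le\log N$, so by (4) we may replace $t$ by $\tilde t$ at a cost of $o(1)$. The estimates (5) hold w.o.p. for all points and all $\ell$ simultaneously. Fix $T,T'$, and condition on values of $(\tilde y_i)_{i\in T}$ that satisfy (5). The vectors $(\tilde t_{ij})_{i\in T}$, $j\in T'$, are then independent Gaussians. Their covariances are within $o(1)$ of $\operatorname{diag}(v_{\ell_i\ell_j})_{i\in T}$ in operator norm. By Bernstein's inequality, a deviation of $\varepsilon/2$ has probability at most $2e^{-c\varepsilon^2k^2}$. A union bound over at most $N^{2k}$ pairs proves (16) for large $C$.

The algorithm enumerates all such pairs with $S(T,T')\ge1-\varepsilon$. For each it forms
$$B=\big\{i\notin T:S(\{i\},T)\ge\tfrac{1+\alpha}2\big\},\qquad\hat{\mathcal C}=\big\{i:S(\{i\},B\setminus\{i\})\ge\tfrac{1+\alpha}2\big\},$$
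and it outputs the distinct sets $\hat{\mathcal C}$.

For an enumerated pair, (16) gives $\bar v(T,T')\ge1-2\varepsilon$. Hence some cluster $\mathcal C_\ell$ contains all but at most a fraction $\varepsilon'=(1-\alpha)/8$ of $T$. For $i\notin T$, the average $\bar v(\{i\},T)$ is at least $1-\varepsilon'$ if $i\in\mathcal C_\ell$, and at most $\alpha+\varepsilon'$ otherwise. A set of $k$ errors of either kind in $B$, outside $T$, would contradict (16). Thus $B$ and $\mathcal C_\ell$ differ in at most $3k$ elements.

By (4), (5), and chi-square concentration, w.o.p. $S(\{i\},\mathcal C_\ell\setminus\{i\})=v_{\ell_i\ell}+o(1)$ for all $i$ and $\ell$. Adding or removing $3k$ terms of size at most $\log^2N$ changes this average by $o(1)$. Hence $\hat{\mathcal C}=\mathcal C_\ell$. Finally, every cluster is output, because by (16) any pair $T,T'$ inside it is enumerated. ∎

## References

[1] M. Tschannen and H. Bölcskei, "Noisy subspace clustering via matching pursuits," *IEEE Trans. Inf. Theory*, 2018.

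[2] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[3] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, 2012.

[4] M. Soltanolkotabi, E. Elhamifar, and E. J. Candès, "Robust subspace clustering," *Ann. Statist.*, 2014.

[5] Y.-X. Wang and H. Xu, "Noisy sparse subspace clustering," *ICML*, 2013.

[6] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, 2015.

[7] D. Park, C. Caramanis, and S. Sanghavi, "Greedy subspace clustering," *NIPS*, 2014.

[8] G. Li and Y. Gu, "Theory of spectral method for union of subspaces-based random geometry graph," arXiv:1907.10906.

[9] P. Wang, H. Liu, A. M.-C. So, and L. Balzano, "Convergence and recovery guarantees of the K-subspaces method for subspace clustering," *ICML*, 2022.

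[10] P. Chandra, A. Garg, N. Kayal, K. Mittal, and T. Sinha, "Learning arithmetic formulas in the presence of noise: A general framework and applications to unsupervised learning," arXiv:2311.07284.

[11] P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari, and D. Steurer, "Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures," arXiv:2411.12438.

[12] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[13] B. Even, C. Giraud, and N. Verzelen, "Computation-information gap in high-dimensional clustering," arXiv:2402.18378.

[14] A. Carpentier and N. Verzelen, "The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions," arXiv:2611.25163.

[15] Y. Chen and J. Xu, "Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices," *J. Mach. Learn. Res.*, 2016.

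[16] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," *COLT*, 2021.

[17] D. Kunisky, "Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing," *Ann. Statist.*, 2025.

[18] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," *STOC*, 2025.

[19] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," *NeurIPS*, 2022.

[20] S. B. Hopkins and D. Steurer, "Efficient Bayesian estimation from few samples: Community detection and related problems," *FOCS*, 2017.

[21] X. Cheng and A. Singer, "The spectrum of random inner-product kernel matrices," *Random Matrices Theory Appl.*, 2013.

[22] H. Jia and A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594.

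[23] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, 1999.

[24] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[25] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein, "Stochastic block models with many communities and the Kesten–Stigum bound," *COLT*, 2025.
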